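# Sharp Worst-Case Rates for the Oracle of Synthetic Regressing Control in Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Regressing Control (SRC) regresses the treated unit on each control separately and combines the fits with weights in $[0,1]$. Its optimality theory compares it with the best such combination, but does not say how good that oracle is. We answer this question in a Gaussian factor model with $N$ units, $p$ factors, independent periods, bounded loadings, fixed noise variance and a randomly chosen treated unit. The worst-case oracle risk has order $1/N$ for $p=1$, $(\log N)/N$ for $p=2$, and $N^{-4/(p+2)}$ for $p\ge3$, with constants free of $p$. The unrestricted regression oracle has risk $O(p/N)$. The lower bound covers every predictor, linear or not, that is monotone in each control in the direction of its univariate slope. For fixed $p\ge3$, allowing $s$ controls to violate this restriction gives the exact order $N^{-1}\{N/(s+1)\}^{(p-2)/(p+2)}$, so a positive fraction of the signs must be freed to reach $1/N$. Ordinary synthetic control has the worst-case rate that SRC has with one more factor.

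## 1 Introduction

The synthetic control (SC) method predicts the untreated outcome of a treated unit by a convex combination of control units (Abadie and Gardeazabal, 2003; Abadie et al., 2010). In a factor model it cannot reproduce a treated unit whose loadings lie outside the convex hull of the control loadings.

Zhu (2023) proposes Synthetic Regressing Control to relax this restriction. Each control is replaced by its univariate regression fit to the treated unit, a step called unit regression. The fits are then combined with weights in the unit cube, chosen by a Mallows criterion. The main theorem of that paper states conditions under which the resulting loss is asymptotically equal to the loss of the best weights in the cube.

A better criterion can only bring the estimator closer to this oracle, so the risk of the oracle sets the limit on such improvements. In this article we determine its worst-case order. We use the Gaussian version of Zhu's linear factor model, with independent periods, bounded loadings and fixed noise variance, and we average over the choice of treated unit. This averaging favors the method, since the treated unit is no more extreme than a typical control.

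For $p\ge3$ factors the answer is $N^{-4/(p+2)}$. The model is linear, yet the oracle has a nonparametric rate. For SC the rate is $N^{-4/(p+3)}$, so in the worst case SRC gains exactly one factor. In models with a common time effect, which SC removes at no cost, the two rates coincide.

The obstacle is that each coefficient must keep the sign of its unit regression. No predictor that respects these signs improves on the order attained by the SRC oracle. For fixed $p$ we also find the exact order when any given number of signs may be reversed.

Section 2 discusses earlier work. Section 3 describes the method and its benchmark, and Section 4 gives the main results. Section 5 treats regressions on several controls at once, and gives a geometric condition under which SRC reaches the order $1/N$ for every treated unit. Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

The closest results are guarantees relative to an oracle. Besides Zhu (2023), Zhang et al. (2022) establish asymptotic optimality of SC among weighted averages of controls, and Chen (2023) bounds its regret against the best weighted average. These results concern the distance to the benchmark. We study the size of the benchmark.

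A second line of work studies imbalance in factor models. Ferman and Pinto (2021) show that SC generally does not recover the treated loadings when the number of controls is fixed. Ferman (2021) proves recovery with many controls, assuming that there are weights with vanishing imbalance and vanishing Euclidean norm. Our Corollary 2 shows that such weights exist for most units of any large pool with bounded loadings in fixed dimension, and gives their worst-case rate. The distance to the convex hull is a familiar lower bound on imbalance; see Spruk (2026) for a recent use. In our main example, that distance is zero for every unit once $N$ is large. Averaging over the treated unit follows the design-based view of Bottmer et al. (2021).

Doudchenko and Imbens (2016) and Ben-Michael et al. (2021) argue for allowing negative weights. Our Theorem 2 measures how many sign reversals are needed. In regression, SRC is related to the nonnegative garrote (Breiman, 1995) and to the uniLasso of Chatterjee et al. (2025). The latter authors give an example in which marginal signs mislead. Their Theorem 2 shows that, when correlations and coefficients have compatible signs, marginal slopes dominate the joint coefficients. We use the same observation to handle the constraint $w_j\le1$.

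Our proofs borrow three classical ideas: the counting of caps in polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975), the parametrization of Minty (1962), and the exchange argument for D-optimal designs (Fedorov, 1972). The exponent $4/(p+3)$ also appears in estimating a convex body from its support function (Guntuboyina, 2012). To our knowledge, the oracle rates and the trade-off in sign reversals below are new.

## 3 Synthetic Regressing Control

### 3.1 Overview

There are $N=J+1\ge2$ units and $T$ periods, of which the first $T_0$ precede treatment. The untreated outcomes are

$$Y_{jt}=\mu_{jt}+\epsilon_{jt},\qquad \mu_{jt}=\lambda_t^\top f_j. \tag{1}$$

The factors $\lambda_t\in\mathbb R^p$ are Gaussian with a constant mean and identity covariance. The errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all the $\lambda_t$ and $\epsilon_{jt}$ are independent. The loadings are fixed and satisfy $\|f_j\|\le1$. These assumptions hold throughout.

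Suppose unit $i$ is treated. Let $\bar y_j$ denote the pre-treatment mean of unit $j$, and let $\hat\theta_{ij}$ be the pre-treatment slope of unit $i$ on unit $j$. SRC predicts $\mu_{it}$ by

$$\bar y_i+\sum_{j\ne i}w_j\hat\theta_{ij}(Y_{jt}-\bar y_j). \tag{2}$$

The weights minimize, over $[0,1]^J$, the pre-treatment residual sum of squares plus $2\hat\sigma^2\sum_jw_j$. The population slopes are

$$\theta_{ij}=\frac{f_i^\top f_j}{\|f_j\|^2+\sigma^2}.$$

### 3.2 The Oracle Benchmark

A linear predictor of $\mu_{it}$ with coefficients $\beta=(\beta_j)_{j\ne i}$ and the best intercept has mean squared error

$$R_i(\beta)=\Big\|f_i-\sum_{j\ne i}\beta_jf_j\Big\|^2+\sigma^2\|\beta\|^2.$$

Define the oracle risk of SRC by

$$r_i^{\rm src}=\min_{w\in[0,1]^J}R_i\big((w_j\theta_{ij})_{j\ne i}\big).$$

This is the limit of Zhu's benchmark. To see this, fix $N$, let $T_0$ and $T-T_0$ diverge, and suppose $\hat\sigma^2=O_p(1)$. The post-treatment loss per period is quadratic in $w$, and its coefficients converge to those of $R_i((w_j\theta_{ij})_j)$. The criterion divided by $T_0$ converges to the same function plus $\sigma^2$. Both convergences are uniform on the cube. Hence the losses per period of the best weights and of the SRC weights both tend in probability to $r_i^{\rm src}$.

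Let $r_i^{\rm sc}$ and $r_i^{\rm ols}$ be the minima of $R_i$ over the simplex and over $\mathbb R^J$. For each kind of oracle, write

$$\mathcal R^{\bullet}(N,p)=\sup_{\|f_1\|,\dots,\|f_N\|\le1}\ \frac1N\sum_{i=1}^Nr_i^{\bullet}.$$

The average is the risk under random assignment. Lemma 2 in the Appendix gives the baseline

$$\mathcal R^{\rm ols}(N,p)\le 2\max(1,\sigma^2)\,p/N. \tag{3}$$

## 4 The Limits of Unit Regression

Below, $c,c',C$ are positive constants depending only on $\sigma$, and $C_p$ may also depend on $p$. For $x\ge1$ put

$$\psi_1(x)=\frac1x,\qquad \psi_2(x)=\frac{\log(ex)}x,\qquad \psi_p(x)=x^{-4/(p+2)}\quad(p\ge3).$$

Each $\psi_p$ is nonincreasing and satisfies $x\psi_p(x)\ge1$.

### 4.1 Predictors That Respect the Signs

Consider a measurable predictor $h((Y_{jt})_{j\ne i})$ of $\mu_{it}$. It *respects the sign* of control $j$ if it is nondecreasing in $Y_{jt}$ when $\theta_{ij}>0$, and nonincreasing when $\theta_{ij}<0$. Let $r_i^{(s)}$ be the infimum of the mean squared error over predictors that respect all but at most $s$ signs. The predictor and the exceptional controls may depend on $i$ and on the true loadings.

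SRC respects every sign, so $r_i^{(0)}\le r_i^{\rm src}$. The class with $s=0$ also contains unbounded nonnegative weights, increasing transformations of the regressed controls, and weighted medians of them.

### 4.2 Unfavorable Pools

Let $p\ge3$ and $a_0=\min(1,\sigma)/2$, and take $f_j=\frac12(1,a_0u_j)$ with $u_j$ in the unit ball of $\mathbb R^{p-1}$. The first factor is then a common time effect, and all slopes are positive.

**Example 1: Clusters on a sphere.** Divide the units among about $\eta^{-(p-2)}$ points of the unit sphere that are at least $\eta$ apart. A unit that relies on its own cluster incurs variance of order $1/(N\eta^{p-2})$. Relying on other clusters creates an imbalance of order at least $\eta^2$, which nonnegative coefficients cannot cancel. Equating the variance with $\eta^4$ suggests the rate $N^{-4/(p+2)}$. Appendix A.1 proves this bound for every unit in the pool.

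**Example 2: Uniform loadings.** Slow rates do not require clusters. If the $u_j$ are independent and uniform on the ball, then $\mathbb E\,r_i^{(0)}\ge C_p^{-1}N^{-6/(p+4)}$, which exceeds (3) by a power of $N$. This is also proved in Appendix A.1.

### 4.3 The Worst-Case Rate

**Theorem 1.** *Under model (1), for all $N\ge2$ and $p\ge1$,*

$$c\,\psi_p(N)\le\mathcal R^{(0)}(N,p)\le\mathcal R^{\rm src}(N,p)\le C\,\psi_p(N).$$

The upper bound needs no convex hull, density or factor strength condition. The lower bound shows that no sign-respecting predictor has a better worst-case order. Because the constants are free of $p$, the theorem also applies when the number of factors grows. For $p\ge3$, a worst-case risk of at most $\varepsilon$ requires $N\ge(c/\varepsilon)^{(p+2)/4}$. By (3), the unrestricted oracle needs only $N$ of order $p/\varepsilon$.

The lower bound carries over to estimated slopes and a finite history.

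**Corollary 1.** *For every $N\ge2$ and $p\ge1$ there are loadings in model (1) with the following property. For every $T_0\ge2$ and every rule that computes nonnegative weights from the pre-treatment data, the mean squared error of (2) for $\mu_{it}$ at any $t>T_0$, averaged over $i$, is at least*

$$c\,\big(1-Je^{-c'(T_0-1)}\big)\,\psi_p(N).$$

This covers every penalty, every variance estimator and every screening rule, including the screening step in Zhu (2023).

**Corollary 2.** *Under model (1), for all $N\ge2$ and $p\ge1$,*

$$c\,\psi_{p+1}(N)\le\mathcal R^{\rm sc}(N,p)\le C\,\psi_{p+1}(N).$$

Thus SRC with $p+1$ factors has the worst-case order of SC with $p$ factors. Now suppose that one of $p+1$ factors is a time effect, with the same loading for all units. Weights that sum to one cancel it, so SC has order $\psi_{p+1}(N)$. Our lower-bound pools have exactly this form, so SRC has that order as well.

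### 4.4 The Number of Sign Reversals Needed

One might hope to repair the method by letting a few well-chosen controls enter with either sign. The next theorem gives the exact order of the gain.

**Theorem 2.** *Under model (1), for all $N\ge2$, $p\ge1$ and $0\le s\le N-1$,*

$$\frac{c}{s+1}\,\psi_p\Big(\frac N{s+1}\Big)\le\mathcal R^{(s)}(N,p)\le\frac{C_p}{s+1}\,\psi_p\Big(\frac N{s+1}\Big).$$

*The upper bound is attained by linear predictors.*

Relative to $1/N$, the risk is inflated by the factor $\log\{eN/(s+1)\}$ when $p=2$, and by $\{N/(s+1)\}^{(p-2)/(p+2)}$ for fixed $p\ge3$. For fixed $p\ge2$, the order $1/N$ is therefore reached if and only if $s$ is of order $N$. A few negative coefficients can cancel the imbalance, but they also import the noise of the few controls that carry them.

The construction behind the upper bound selects $s$ controls by maximizing a determinant, gives them free coefficients, and synthesizes from the rest.

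## 5 Extensions

We first enlarge the unit regression step. We then describe pools on which the original step performs well.

### 5.1 Regressing on Several Controls at Once

Unit regressions can be replaced by regressions on subsets of controls, as in the complete subset regressions of Elliott et al. (2013). For a set $S$ of controls, let $\theta_{i,S}$ minimize $R_i$ among vectors supported on $S$. This is the population regression of unit $i$ on $S$. Define

$$r_i^{[k]}=\inf_{w_S\ge0}R_i\Big(\sum_{|S|\le k}w_S\,\theta_{i,S}\Big).$$

In general these predictors can reverse many signs, so Theorem 2 does not apply directly.

**Theorem 3.** *Under model (1), for $p\ge2$ and $1\le k\le N-1$,*

$$\frac ck\,\psi_p(N/k)\le\mathcal R^{[k]}(N,p)\le C\min\{\psi_p(N),\,p/k\}.$$

For fixed $p\ge2$, subsets of bounded size leave the worst-case order unchanged, and the order $1/N$ is reached if and only if $k$ is of order $N$. The two bounds do not match for intermediate $k$.

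### 5.2 Pools That Reach Every Treated Unit

Let the $J$ control loadings be independent draws from a distribution $\nu$ with support $\mathcal K$ in the unit ball. Let $r_J(f)$ be the SRC oracle risk, given these draws, for a treated unit with loading $f$. Put

$$\gamma=\min\big\{f^\top g:\ \|f\|=\|g\|=1,\ (f^\top x)(g^\top x)\ge0\text{ for all }x\in\mathcal K\big\}.$$

This is the cosine of the largest angle between two directions that no hyperplane $x^\perp$, $x\in\mathcal K$, strictly separates. Related cell diameters are studied for hyperplane tessellations by Plan and Vershynin (2014).

**Theorem 4.** *Fix $p$, $\sigma$ and $\nu$. The following hold almost surely.*

1. *If $\gamma>0$, then $\sup_{\|f\|\le1}r_J(f)=O(1/J)$.*
2. *If $\gamma\le0$, then $\sup_{\|f\|\le1}r_J(f)$ is at least $\gamma^2$ for every $J$, and converges to $\gamma^2$.*

**Example 3: The size of the time effect.** Let $p\ge2$, $0<\phi<\pi/2$ and $\mathcal K=\{(\cos\phi,\,u\sin\phi):\|u\|\le1\}$. Appendix A.5 shows that $\gamma=-\cos2\phi$. If $\phi>\pi/4$, the oracle has risk $O(1/J)$ for every treated loading in the unit ball, including those outside the convex hull. If $\phi<\pi/4$, some treated unit has risk at least $\cos^22\phi$, however many controls are added.

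## 6 Discussion

For the Gaussian factor model (1), this article (1) determines the worst-case order of the SRC oracle, (2) shows that this order is the best possible among sign-respecting predictors and gains one factor over SC, and (3) gives, for fixed $p$, the exact order of the gain from sign reversals.

Several questions remain. First, our upper bounds concern oracle risk. With a short history, sign constraints also reduce estimation error (Slawski and Hein, 2013), so SRC can outperform least squares despite its worse oracle. Choosing $s$ as a function of $T_0$ would require an analysis of both errors. Second, our constants are large and have not been optimized. Third, the exact order in Theorem 3 for intermediate subset sizes is open.

## Appendix A: Proofs of Results

### A.1 Lower bounds in Theorems 1 and 2

**Lemma 1.** *Suppose $\theta_{ij}>0$ for all $j\ne i$. For every nonzero $g$ with $g^\top f_i\ge0$,*

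$$r_i^{(s)}\ge\frac{(g^\top f_i)^2}{\|g\|^2+\sigma^{-2}\sum_{j\ne i}(g^\top f_j)_+^2+s\,\sigma^{-2}\max_j(g^\top f_j)^2}.$$

*Proof.* Let $h$ be nondecreasing in every control outside a set $S$ with $|S|\le s$. We may assume that $h$ is square integrable. Let $\tilde h$ be its $L^2$ projection on the affine functions of the controls, with slope vector $\beta$. The conditional mean of $\mu_{it}$ given the controls is affine, so $h-\tilde h$ is orthogonal to $\mu_{it}-\tilde h$. Therefore

$$\mathbb E(h-\mu_{it})^2\ge\mathbb E(\tilde h-\mu_{it})^2\ge R_i(\beta).$$

Let $U_j$ be the residual of $Y_{jt}$ regressed on a constant and the other controls. It has mean zero and positive variance, it is independent of those controls, and $\beta_j=\mathbb E[hU_j]/\mathbb E[U_j^2]$. For $j\notin S$, conditionally on the other controls, $h$ is a nondecreasing function of $U_j$. Hence $\beta_j\ge0$ for $j\notin S$, and

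$$g^\top f_i\le\|g\|\,\Big\|f_i-\sum_{j\ne i}\beta_jf_j\Big\|+\sum_{j\notin S\cup\{i\}}\beta_j(g^\top f_j)_++\sum_{j\in S}|\beta_j|\,|g^\top f_j|.$$

By Cauchy–Schwarz, the square of the right side is at most $R_i(\beta)$ times the stated denominator. ∎

Put $m=s+1$ and $n=N/m\ge1$. We construct loadings with $N^{-1}\sum_ir_i^{(s)}\ge c\,\psi_p(n)/m$. Taking $s=0$ gives the lower bound in Theorem 1.

*One factor.* Take all $f_j=1$ and $g=1$. Lemma 1 gives $r_i^{(s)}\ge\min(1,\sigma^2)/(2N)$, and $\psi_1(n)/m=1/N$.

For $p\ge2$ take

$$f_j=\tfrac12(1,\,au_j),\qquad a=a_0/\sqrt m,\qquad u_j\in\mathbb R^{p-1},\quad\|u_j\|\le1. \tag{A.1}$$

Then $\|f_j\|\le1$ and $f_i^\top f_j\ge3/16$. For a unit vector $u$ and $\tau\in[0,1]$, let $g=(-a\tau,u)$. We have $\|g\|^2\le5/4$, $g^\top f_j=\frac a2(u^\top u_j-\tau)$ and $|g^\top f_j|\le a$. Since $ma^2\le\sigma^2/4$, Lemma 1 gives

$$r_i^{(s)}\ge\frac{a_0^2}{4m}\cdot\frac{(u^\top u_i-\tau)_+^2}{2+m^{-1}\sum_{j\ne i}(u^\top u_j-\tau)_+^2}. \tag{A.2}$$

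*Two factors.* Let $L\ge0$ be the largest integer with $\sum_{\ell=0}^L8^\ell\le n$. For $0\le\ell\le L$, place $m8^\ell$ units at $u_j=2^{-\ell}$. Place the remaining units at $0$. For a unit at level $\ell$, use $u=1$ and $\tau=2^{-\ell-1}$. The denominator of the second fraction in (A.2) is at most $2+\sum_{k=0}^{\ell}2^k\le2^{\ell+2}$, so

$$r_i^{(s)}\ge\frac{a_0^2}{64\,m\,8^\ell}.$$

Each level thus contributes at least $a_0^2/64$ to the total risk. Maximality gives $n<8^{L+2}/7$, whence $\log(en)\le4(L+1)$. The average risk is at least $a_0^2\psi_2(n)/(256m)$.

*Three or more factors.* Put $\eta=n^{-1/(p+2)}\le1$. By comparison of volumes, a maximal $\eta$-separated subset of the unit ball of $\mathbb R^{p-2}$ has at least $\eta^{-(p-2)}$ points. Lift these points vertically to the unit sphere of $\mathbb R^{p-1}$. Distinct lifted points have inner product at most $1-\eta^2/2$.

Distribute the $u_j$ over the lifted points as evenly as possible. Each unit shares its point with at most $N\eta^{p-2}$ others. Using $u=u_i$ and $\tau=1-\eta^2/2$ in (A.2), we obtain for every $i$

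$$r_i^{(s)}\ge\frac{a_0^2}{4m}\cdot\frac{\eta^4/4}{2+n\eta^{p+2}/4}=\frac{a_0^2}{36m}\,\psi_p(n).$$

This completes the lower bounds. ∎

*Proof for Example 2.* Take $m=1$ and $\delta=\frac12N^{-2/(p+4)}$. The event $\|u_i\|\ge1-\delta$ has probability at least $\delta$. On this event use $u=u_i/\|u_i\|$ and $\tau=1-2\delta$, so that $u^\top u_i-\tau\ge\delta$.

The cap $\{x:\|x\|\le1,\ u^\top x\ge\tau\}$ lies in a cylinder of height $2\delta$ and radius $2\sqrt\delta$. Its probability is therefore at most $C_p\delta^{p/2}$. Given $u_i$, the sum in (A.2) has expectation at most $4C_pN\delta^{(p+4)/2}\le4C_p$. By Jensen's inequality, $\mathbb E\,r_i^{(0)}$ is at least $\delta^3$ times a positive constant depending on $p$ and $\sigma$. ∎

*Proof of Corollary 1.* Use the loadings above with $s=0$. Any two outcomes have correlation at least $\varrho_0=3/\{16(1+\sigma^2)\}$. Up to a positive factor, their sample covariance is distributed as a sum of $T_0-1$ independent copies of $XY$, where $X,Y$ are standard normal with correlation $\varrho\in[\varrho_0,1)$. At $v=\varrho/(1-\varrho^2)$,

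$$\mathbb Ee^{-vXY}=\{1+2v\varrho-v^2(1-\varrho^2)\}^{-1/2}=(1-\varrho^2)^{1/2}.$$

By Markov's inequality and a union bound, all $J$ slopes $\hat\theta_{ij}$ are positive with probability at least $1-Je^{-\varrho_0^2(T_0-1)/2}$. On this event, (2) respects every sign. Period $t$ is independent of the pre-treatment data, so the conditional mean squared error is at least $r_i^{(0)}$. Take expectations and average over $i$. ∎

### A.2 Two bounds on total risk

**Lemma 2.** *Let $v_j$, $j\in B$, lie in the unit ball of $\mathbb R^p$, and put $M_B=I+\sum_{j\in B}v_jv_j^\top$. For every $v\in\mathbb R^p$,*

$$\min_b\Big\{\Big\|v-\sum_{j\in B}b_jv_j\Big\|^2+\|b\|^2\Big\}=v^\top M_B^{-1}v.$$

*Moreover, $\sum_{i\in B}v_i^\top M_{B\setminus\{i\}}^{-1}v_i\le2p$.*

*Proof.* The first identity is the ridge regression formula. Since $v_iv_i^\top\preceq I\preceq M_{B\setminus\{i\}}$, we have $M_B\preceq2M_{B\setminus\{i\}}$. The sum is therefore at most $2\operatorname{tr}(I-M_B^{-1})\le2p$. ∎

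For fixed $\beta$, the value of $R_i(\beta)$ is at most $\max(1,\sigma^2)$ times its value at $\sigma=1$. Together with Lemma 2 this proves (3). We use the same comparison in the remaining upper bounds.

The next proposition is the counterpart of Lemma 2 for nonnegative coefficients. Call a set of vectors *acute* if all its inner products are nonnegative.

**Proposition 1.** *Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^p$, and let $A\ge\max(1,\sum_j\|v_j\|^2)$. The nonzero vectors can be divided into at most $4^p$ acute groups with the following property. For $i$ in group $G$, put*

$$\rho_i=\min_{b\ge0}\Big\{\Big\|v_i-\sum_{j\in G\setminus\{i\}}b_jv_j\Big\|^2+\|b\|^2\Big\},$$

*and put $\rho_i=0$ if $v_i=0$. Then $\sum_i\rho_i\le C_0A\,\psi_p(A)$, where $C_0$ is an absolute constant.*

*Proof.* If $p=1$, group the vectors by sign. The unconstrained minimizers within a group are nonnegative, so Lemma 2 gives $\sum_i\rho_i\le4$.

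Let $p\ge2$. We use the standard fact that a subset of a ball of radius $R$ in $\mathbb R^d$ has an $\varepsilon$-net with at most $(1+2R/\varepsilon)^d$ points.

*Step 1: The groups.* Take a $2/3$-net of the unit sphere with at most $4^p$ points, and assign each nonzero $v_j$ to a net point nearest to its direction. In the group $G$ of a net point $\mathbf e$,

$$t_j:=\mathbf e^\top v_j\ge\tfrac79\|v_j\|\ge\|v_j\|/\sqrt2.$$

All members lie within angle $\pi/4$ of $\mathbf e$, so $G$ is acute. Put $x_j=v_j/t_j$ and $\delta_j=\sqrt{\rho_j}/t_j$. Then $\mathbf e^\top x_j=1$ and $\|x_j-\mathbf e\|\le1$. Also $\delta_j\le\sqrt2$, because $\rho_j\le\|v_j\|^2$.

Fix $\delta\in(0,\sqrt2]$ and let $G_\delta=\{i\in G:\delta_i\ge\delta\}$. Steps 2–4 show that

$$\sum_{i\in G_\delta}t_i^2\le24^p\,\delta^{-(p+2)/2}. \tag{A.3}$$

*Step 2: A unit with large risk has few neighbors.* For $i\in G_\delta$, let $b$ attain $\rho_i$, and let $z_i=v_i-\sum_jb_jv_j$. The optimality conditions are $b_j=(z_i^\top v_j)_+$. They imply

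$$\rho_i=z_i^\top v_i=\|z_i\|^2+\sum_{j\in G\setminus\{i\}}(z_i^\top v_j)_+^2. \tag{A.4}$$

For distinct $i,j\in G_\delta$, write $i\to j$ if $z_i^\top x_j\ge\frac12z_i^\top x_i$. In that case $z_i^\top v_j\ge t_j\rho_i/(2t_i)$. By (A.4),

$$\sum_{j:\,i\to j}t_j^2\le\frac{4t_i^2}{\rho_i}\le\frac4{\delta^2}. \tag{A.5}$$

*Step 3: Classes in which every pair is joined by an arrow.* Let $z_i^\perp$ be the component of $z_i$ orthogonal to $\mathbf e$. If $z_i^\perp=0$, then $i\to j$ for every $j\ne i$. These indices form one class.

For each remaining index choose a point $\mathbf e'$, from a fixed $1$-net of the unit sphere of $\mathbf e^\perp$, such that $\mathbf e'^\top z_i\ge\|z_i^\perp\|/2$. The net has at most $3^{p-1}$ points. Put $y_i=z_i/(\mathbf e'^\top z_i)$. By (A.4), $0<\mathbf e'^\top z_i\le\sqrt{\rho_i}$, and so

$$y_i^\top x_i\ge\sqrt{\rho_i}/t_i\ge\delta.$$

Let $P$ be the orthogonal projection onto $\{\mathbf e,\mathbf e'\}^\perp$, and put $q_i=P(x_i+y_i)$. Since $\|Px_i\|\le1$ and $\|Py_i\|\le2$, the point $q_i$ lies in a ball of radius $3$ in dimension $p-2$. Cover this ball by at most $(8/\sqrt\delta)^{p-2}$ balls of radius $\sqrt\delta$, and assign $q_i$ to one that contains it. Indices with the same $\mathbf e'$ and the same small ball form a class.

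Let $i\ne j$ belong to such a class. Then $x_i-x_j\perp\mathbf e$ and $y_i-y_j\perp\mathbf e'$. Using $4\xi^\top\zeta\le\|\xi+\zeta\|^2$, we get

$$(y_i-y_j)^\top(x_i-x_j)=\{P(y_i-y_j)\}^\top P(x_i-x_j)\le\tfrac14\|q_i-q_j\|^2\le\delta.$$

If neither $i\to j$ nor $j\to i$, the left side would equal

$$y_i^\top(x_i-x_j)+y_j^\top(x_j-x_i)>\tfrac12(y_i^\top x_i+y_j^\top x_j)\ge\delta,$$

a contradiction. Hence every pair in a class is joined by at least one arrow.

*Step 4: The weight of a class.* Let $W$ be the sum of $t_i^2$ over one class. By Step 3, (A.5) and $t_i\le1$, with sums restricted to the class,

$$W^2\le\sum_it_i^4+2\sum_it_i^2\sum_{j:\,i\to j}t_j^2\le W+8W/\delta^2.$$

Thus $W\le10/\delta^2$. There are at most $2\cdot3^{p-1}(8/\sqrt\delta)^{p-2}$ classes, which proves (A.3).

*Step 5: Integration.* Put $D=96^p$ and $\alpha=(p+2)/2$. Summing (A.3) over the groups and using $\sum_it_i^2\le A$ gives

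$$\sum_i\rho_i=\sum_it_i^2\delta_i^2\le\int_0^{\sqrt2}2\delta\,\min(A,D\delta^{-\alpha})\,d\delta.$$

If $p=2$, splitting at $A^{-1/2}$ bounds the integral by $1+D\log(2A)\le2DA\psi_2(A)$. If $p\ge3$, extend the integral to infinity and split at $(D/A)^{1/\alpha}$. Its value is then

$$\frac{\alpha}{\alpha-2}\,A\,(D/A)^{2/\alpha}\le5\cdot96^4\,A\,\psi_p(A).$$

This proves the proposition. ∎

### A.3 Upper bounds in Theorems 1 and 2, and Corollary 2

*Theorem 1.* Apply Proposition 1 with $v_j=f_j$ and $A=N$. Units with $f_i=0$ have zero risk. For $i$ in a group $G$, let $\beta$ minimize $R_i$, at the true $\sigma$, over nonnegative vectors supported on $G\setminus\{i\}$. Then $R_i(\beta)\le\max(1,\sigma^2)\rho_i$.

If $\beta_j>0$, the optimality condition and acuteness give

$$f_j^\top f_i=\sum_l\beta_lf_j^\top f_l+\sigma^2\beta_j\ge(\|f_j\|^2+\sigma^2)\beta_j.$$

Hence $0<\beta_j\le\theta_{ij}$. So $\beta_j=w_j\theta_{ij}$ for all $j$, with $w\in[0,1]^J$, and $r_i^{\rm src}\le\max(1,\sigma^2)\rho_i$. Averaging over $i$ proves the bound. ∎

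*Theorem 2.* The case $s=0$ follows from Theorem 1, so let $s\ge1$. The signs of the slopes do not depend on $\sigma$, so we may take $\sigma=1$. Keep $m=s+1$ and $n=N/m$.

Choose a set $B$ of $s$ units that maximizes $\det M_B$, where $M_B=I+\sum_{j\in B}f_jf_j^\top$. Predict each $i\in B$ by unrestricted regression on $B\setminus\{i\}$. This reverses fewer than $s$ signs, and by Lemma 2 the total risk of these units is at most $2p$.

For $j\notin B$ let $B'=B\cup\{j\}$. Every $l\in B'$ satisfies

$$\det M_{B'}=\det M_{B'\setminus\{l\}}\,\big(1+f_l^\top M_{B'\setminus\{l\}}^{-1}f_l\big).$$

By the choice of $B$, the quadratic form on the right is smallest at $l=j$. By Lemma 2 these $m$ forms sum to at most $2p$. Thus $v_j=M_B^{-1/2}f_j$ satisfies $\|v_j\|^2\le\min(1,2p/m)$.

For $i\notin B$, Lemma 2 shows that minimizing $R_i$ over the coefficients in $B$ leaves

$$\Big\|v_i-\sum_{j\notin B\cup\{i\}}\beta_jv_j\Big\|^2+\sum_{j\notin B\cup\{i\}}\beta_j^2.$$

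Divide the units outside $B$ with nonzero loadings into at most $4^p$ groups whose original loadings $f_j$ are acute. Apply Proposition 1 to the vectors $v_j$ of each group, with $A=2pn$. Outside $B$, the resulting coefficients are nonnegative and are supported on controls with $\theta_{ij}\ge0$. So at most $s$ signs are reversed, and

$$\sum_ir_i^{(s)}\le2p+4^pC_0\,(2pn)\,\psi_p(2pn)\le C_p\,n\,\psi_p(n).$$

Divide by $N=mn$. ∎

*Corollary 2.* For the lower bound, take the pool (A.1) constructed for $p+1$ factors and $s=0$. Simplex weights respect all its signs. They also balance the first coordinate exactly, so deleting that coordinate leaves their risk unchanged.

For the upper bound, take $\sigma=1$ and apply Proposition 1 to $v_j=(1,f_j)/\sqrt2$ with $A=N$. Let $b$ attain $\rho_i$, and put $\bar b=\sum_jb_j$ and $z=f_i-\sum_jb_jf_j$. Then

$$\rho_i=\tfrac12(1-\bar b)^2+\tfrac12\|z\|^2+\|b\|^2.$$

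If $\rho_i\le1/8$, then $\bar b\ge1/2$. The simplex weights $b/\bar b$ have imbalance $\{z+(\bar b-1)f_i\}/\bar b$, so their risk is at most $16\rho_i$. If $\rho_i>1/8$, a single control has risk at most $5\le40\rho_i$. Thus $\sum_ir_i^{\rm sc}\le40C_0N\psi_{p+1}(N)$. ∎

### A.4 Proof of Theorem 3

Use the pool of Appendix A.1 with $m=k$. We claim that $\theta_{i,S}\ge0$ whenever $|S|\le k$.

Let $b$ minimize $R_i$ over nonnegative vectors supported on $S$, and put $\bar b=\sum_jb_j$. By (A.1), the optimality conditions for $j\in S$ are

$$4\sigma^2b_j=(\xi_j)_+,\qquad \xi_j=1-\bar b+a^2u_j^\top\Big(u_i-\sum_lb_lu_l\Big).$$

Note that $|\xi_j-(1-\bar b)|\le a^2(1+\bar b)$. Suppose that some $\xi_j<0$. Then $1-\bar b<a^2(1+\bar b)$, and every $\xi_l$ is less than $2a^2(1+\bar b)$. Summing over $S$ and using $ka^2\le\sigma^2/4$ gives $4\bar b\le(1+\bar b)/2$, that is, $\bar b\le1/7$. Since $a^2\le1/4$, we obtain

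$$6/7\le1-\bar b<a^2(1+\bar b)\le2/7,$$

which is impossible. So all $\xi_j\ge0$, and $b$ solves the unconstrained normal equations. This proves the claim.

Every combination in the definition of $r_i^{[k]}$ therefore respects all signs. Hence $r_i^{[k]}\ge r_i^{(0)}\ge r_i^{(k-1)}$, and Appendix A.1 gives the lower bound.

For arbitrary loadings, $r_i^{[k]}\le r_i^{\rm src}$ gives the upper bound $C\psi_p(N)$. For the other bound, divide the units into $\lceil N/(k+1)\rceil\le2N/k$ sets of size at most $k+1$, and regress each unit on the rest of its set. Lemma 2 bounds the average risk by $4\max(1,\sigma^2)p/k$. ∎

### A.5 Proof of Theorem 4

Write $\theta_j(f)=f^\top f_j/(\|f_j\|^2+\sigma^2)$. The risk $r_J(f)$ is homogeneous of degree two in $f$, so it suffices to consider $\|f\|=1$.

Suppose that $\gamma\le0$, and let $(f,g)$ attain it. For all $w\ge0$ we have $g^\top\sum_jw_j\theta_j(f)f_j\ge0$, whereas $g^\top f=\gamma$. The imbalance has norm at least $|\gamma|$, so $r_J(f)\ge\gamma^2$.

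For the upper bounds, let $\gamma$ have either sign, and fix $\zeta\ge0$ with $\zeta>-\gamma$. For unit vectors $f,g$ define

$$H(f,g)=\int\frac{\{(f^\top x)(g^\top x)\}_+}{\|x\|^2+\sigma^2}\,d\nu(x),$$

and let $H_J$ be its empirical version. If $H(f,g)=0$, then $(f,-g)$ is feasible in the definition of $\gamma$, so $f^\top g\le-\gamma<\zeta$. By continuity and compactness, there is $\kappa>0$ such that $H\ge2\kappa$ on $\{f^\top g\ge\zeta\}$. By the uniform law of large numbers, almost surely $H_J\ge\kappa$ on this set for all large $J$. Take $J$ also large enough that $\kappa J\ge1$.

The compact convex set

$$Z_f=\Big\{\sum_jw_j\theta_j(f)f_j:\ 0\le w_j\le(\kappa J)^{-1}\Big\}$$

has support function $g\mapsto H_J(f,g)/\kappa$ on the unit sphere. This function is nonnegative, and it is at least $1$ when $f^\top g\ge\zeta$. Hence $f^\top g-H_J(f,g)/\kappa\le\zeta$ for every unit $g$, which means that $f$ is within distance $\zeta$ of $Z_f$. Since $|\theta_j(f)|\le1/(2\sigma)$,

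$$\sup_{\|f\|\le1}r_J(f)\le\zeta^2+\frac1{4\kappa^2J}.$$

If $\gamma>0$, take $\zeta=0$. Otherwise let $J\to\infty$, and then let $\zeta$ decrease to $|\gamma|$ along a sequence. ∎

*Calculation for Example 3.* The set $\mathcal K$ generates a solid circular cone of half-angle $\phi$, and a feasible pair satisfies $(f^\top x)(g^\top x)\ge0$ on the whole cone. Suppose that $f^\perp$ meets the interior of the cone. Then $f^\top x$ changes sign across a relatively open part of $f^\perp$, so $g^\top x$ vanishes there. This gives $g=\pm f$, and feasibility forces $g=f$. The same holds with $f$ and $g$ exchanged.

Otherwise $f^\top x$ and $g^\top x$ have the same constant sign on the interior. Up to a common sign change, $f$ and $g$ then lie in the dual cone, which has half-angle $\pi/2-\phi$. Every pair in that cone is feasible. The largest angle is $\pi-2\phi$, so $\gamma=-\cos2\phi$. ∎
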